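# Thresholds for Substructure Counting on Graphs of Subexponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the substructure counting guarantees of graph neural networks (GNNs) can be improved when the size of the input is bounded. Yan et al. proved that a subgraph GNN rooted at connected $k$-tuples with an $m$-WL backbone counts all connected patterns with $k+m$ nodes, as does $(k+m)$-WL, and that both fail at $k+m+1$. Their counterexample is exponentially large. We show that on smaller graphs both models count more, by very different amounts. For subgraph GNNs that use at least $2m$ hops and pool all rooted subgraphs in one step, the threshold is **exactly** $k+2m$ whenever the bound on the number of nodes lies between $2k+(m+2)2^m$ and $2^{k/(256m^3)-2}$. For $m$-WL on graphs with at most $n$ nodes, where $d=\log_2(n/m)\to\infty$ and $d=o(m)$, the threshold is $m+c\,m\ln d/d$ with $2-o(1)\le c\le 4+o(1)$. Finally, the smallest graphs on which $m$-WL miscounts a pattern with $m+1$ nodes have $2^{m+\Theta(\log m)}$ nodes.

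## 1 Introduction

Message passing neural networks cannot count triangles [5]. This has made substructure counting a standard test for more powerful models, such as the $m$-dimensional Weisfeiler–Leman algorithm ($m$-WL) and subgraph GNNs.

Yan, Zhou, Gao, Tang and Zhang [24, Section 4] measure a model by the largest $\ell$ such that it counts every connected pattern with at most $\ell$ nodes. We call this number the *counting threshold*. They prove that it is $m$ for $m$-WL, and $k+m$ for subgraph GNNs rooted at connected $k$-tuples with an $m$-WL backbone. The cheaper subgraph GNN therefore matches $(k+m)$-WL in this measure.

Both upper bounds rest on one pair of $m$-WL-equivalent graphs, of which only one contains an $(m+1)$-clique. These graphs have $(m+1)2^{m-1}$ nodes, which exceeds eleven million at $m=20$. This leads to our question: **how far can the counting guarantees be improved on smaller inputs?** It has two parts: (1) must a counterexample be so large? (2) do the two models still agree below that size? The first answer is yes, up to a factor $O(m^{2/3})$. The second answer is no, as Table 1 shows.

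Our contributions are the following.

(1) For subgraph GNNs with one-step pooling, fixed $m$ and at least $2m$ hops, we prove that the threshold is exactly $k+2m$ for all size bounds from linear to exponential in $k$ (Theorem 4.1). We also determine the order of the gain for cliques (Theorem 4.2).

(2) We determine the size of the smallest graphs on which $m$-WL miscounts a pattern with at most $m+s$ nodes. The bounds cover every $s=o(m)$ and agree within a factor $2+o(1)$ in the exponent (Theorem 5.1).

(3) For $s=1$ we prove the lower bound $(m/2)^{1/3}2^{m-1}$ (Theorem 5.3). So the counterexample of [24] cannot be reduced to $O(2^m)$ nodes.

**Table 1.** Counting thresholds for fixed $m\ge2$ and $\varepsilon>0$, as $k\to\infty$. The subgraph GNN pools in one step and uses at least $2m$ hops.

| Model and patterns | All graphs [24] | At most $n$ nodes, $k^{1+\varepsilon}\le n\le 2^{o(k)}$ |
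|---|---|---|
| Subgraph GNN, connected patterns | $k+m$ | $k+2m$ |
| Subgraph GNN, cliques | $k+m$ | $k+\Theta(k/\log n)$ |
| $(k+m)$-WL, all patterns or cliques | $k+m$ | $k+\Theta(k\log\log n/\log n)$ |

## 2 Related Works

### 2.1 Counting on graphs of unrestricted size

Following Arvind et al. [1], Neuen [20] characterized the subgraph counts determined by WL. Lanzinger and Barceló [16] treated induced counts. Zhang et al. [25] obtained such characterizations for several architectures, including subgraph GNNs with arbitrary root tuples. These results allow counterexamples of any size, and our positive theorems count patterns that they exclude.

### 2.2 Bounds that depend on the graph size

WL of dimension $n/4+o(n)$ identifies every $n$-node graph [14], and the constant has since been lowered [23]. This gives a lower bound linear in $m$ on the size of a counterexample. We know of no earlier superlinear bound for our problem. Dawar, Pago and Seppelt [7] let the pattern grow with the input and ask when the required dimension is bounded. Curticapean et al. [6] fix the dimension and bound the size of a distinguishing pattern.

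### 2.3 Techniques that we borrow

Lemma A.1 is the inclusion–exclusion argument of Lovász [17] and Müller [19] from edge reconstruction; see also Kahn, Linial and Samorodnitsky [13]. Its use with a fixed spanning tree also comes from reconstruction theory [3]. The degree reduction in Appendix D is Zemlyachenko's [2]. The count of non-edges there follows Kővári, Sós and Turán [15] and Füredi and West [9]. That WL determines spectral projections is known from Fürer [10].

Our examples are Cai–Fürer–Immerman graphs [4], in the form used by Roberson [22], with the standard game strategy [8, 20]. The random base graph is analyzed as in work on the treewidth of random graphs [21].

## 3 Preliminaries

Graphs are finite, simple and undirected. We write $\log$ for $\log_2$, $e(F)$ for the number of edges of $F$, and $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. We use the convention of [24], in which 2-WL is as powerful as color refinement. Throughout, $m\ge2$.

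**Definition 3.1.** A model *counts $F$ up to order $n$* if any two graphs with at most $n$ nodes that it does not distinguish contain the same number of copies of $F$.

Consider all patterns with at most $\ell$ nodes. Their subgraph counts, induced subgraph counts and homomorphism counts are linear combinations of one another, and the same holds for connected patterns [18, Chapter 5]. So the thresholds do not depend on the type of count.

**Subgraph GNNs.** A $k$-tuple $\bar x$ of nodes, with repetitions allowed, is *connected* if its entries induce a connected subgraph. Let $G_{\bar x}$ be the subgraph induced by the nodes within $h$ hops of $\bar x$, with each node colored by its distances to $x_1,\dots,x_k$. The model $\mathcal S(k,m,h)$ runs $m$-WL on every $G_{\bar x}$ and returns the multiset of the results over all connected $\bar x$.

This is the framework of [24, Section 4.1] with injective aggregation and a single pooling step over the root tuples. It fails to distinguish $G$ and $H$ exactly when some bijection $\bar x\mapsto\bar y$ between their connected tuples makes every pair $G_{\bar x},H_{\bar y}$ $m$-WL-equivalent.

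## 4 Counting Power of Subgraph GNNs on Small Graphs

We first treat all connected patterns and then cliques. All proofs are in the appendix.

### 4.1 Connected patterns

**Theorem 4.1.** *Let $k\ge1$ and $m\ge2$.*

*(a) If $h\ge2m$ and $\log n\le k/(256m^3)-2$, then $\mathcal S(k,m,h)$ counts every connected pattern with at most $k+2m$ nodes up to order $n$.*

*(b) There are two graphs with $2k-2+(m+2)2^m$ nodes that $\mathcal S(k,m,h)$ does not distinguish for any $h$, and that differ in the count of a connected pattern with at most $k+2m+1$ nodes.*

On small graphs, the guarantee of [24, Theorem 4.4] can thus be improved by exactly $m$ nodes. The reason is that a wrong count on a small graph forces a wrong count of a *sparse* connected pattern. Every large sparse connected pattern has $2m$ nodes that the backbone can handle and whose removal leaves it connected.

### 4.2 Cliques

Part (b) above exploits the requirement that the roots be connected. For cliques this requirement costs nothing, and the gain is larger.

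**Theorem 4.2.** *Let $k,s\ge1$, $m\ge2$ and $\ell=k+m+s$.*

*(a) If $h\ge1$ and $\log n\le \frac{k}{4(m+s)}-1$, then $\mathcal S(k,m,h)$ counts the $\ell$-clique up to order $n$.*

*(b) There are two graphs with at most $\ell\,2^{1+m\ell/s}$ nodes that $\mathcal S(k,m,h)$ does not distinguish for any $h$, such that exactly one of them contains an $\ell$-clique.*

Taking $s$ to be a small or a large constant multiple of $k/\log n$ gives the second row of Table 1.

## 5 Counting Power of $m$-WL on Small Graphs

Let $N(m,s)$ be the least order of two $m$-WL-equivalent graphs that differ in the count of a pattern with at most $m+s$ nodes.

### 5.1 The trade-off between pattern size and graph size

**Theorem 5.1.** *Let $m\to\infty$, $1\le s=o(m)$ and $\rho=m/s$. Then*
$$(1-o(1))\,m\,\bigl(1-\rho^{-2/s}\bigr)\ \le\ \log\frac{N(m,s)}{m}\ \le\ (1+o(1))\,m\,\bigl(1-\rho^{-4/s}\bigr).$$
*The upper bound is attained by two graphs of which exactly one contains an $(m+s)$-clique.*

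Since $1-x^2\le2(1-x)$, the two sides differ by a factor of at most $2+o(1)$.

**Corollary 5.2.** *Let $m\to\infty$.*

*(a) For $s=o(m)$, we have $N(m,s)=2^{(1-o(1))m}$ if and only if $s=o(\log m)$.*

*(b) Let $d=\log(n/m)\to\infty$ with $d=o(m)$. The largest $s$ such that $m$-WL counts all patterns with at most $m+s$ nodes up to order $n$ lies between $(2-o(1))\,m\ln d/d$ and $(4+o(1))\,m\ln d/d$. The same holds for cliques.*

**Compared with subgraph GNNs.** Fix $m$ and consider connected patterns with at most $k+2m+1$ nodes. By Theorem 4.1, the subgraph GNN fails on graphs with $2k+O(1)$ nodes. By Corollary 5.2(a), $(k+m)$-WL succeeds on all graphs with up to $2^{(1-o(1))k}$ nodes. The agreement between the two models found in [24] therefore depends on admitting exponentially large inputs.

### 5.2 One extra node

Inclusion–exclusion alone gives a lower bound of order $2^m$ on $N(m,1)$. A spectral argument shows that an additional polynomial factor is necessary.

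**Theorem 5.3.** *For every $m\ge3$,*
$$(m/2)^{1/3}\,2^{m-1}\ \le\ N(m,1)\ \le\ (m+1)\,2^{m-1}.$$
*In particular, $\log N(m,1)=m+\Theta(\log m)$.*

The upper bound is the construction of [24, Theorem 4.2].

## 6 Conclusion

The counting thresholds of [24] are attained only on exponentially large graphs. On smaller graphs, a subgraph GNN with connected roots, a fixed backbone and one-step pooling gains exactly $m$ nodes. WL gains an amount governed by the treewidth of sparse graphs. Bounding the input size thus separates two models that have the same threshold on unrestricted inputs.

## A The Weisfeiler–Leman Game and Two Standard Tools

**The game.** Two node-colored graphs $G,H$ are $m$-WL-equivalent if and only if Duplicator wins the bijective $m$-pebble game [4, 11, 12]. In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $(v,f(v))$. The pebbles must always define a partial isomorphism.

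Write $\bar x\equiv\bar y$ if Duplicator wins from the position $(\bar x,\bar y)$ of length at most $m$. This relation passes to subtuples. If the length is less than $m$, some bijection $f$ satisfies $\bar xv\equiv\bar yf(v)$ for all $v$. A winning strategy with at least two free pebbles only matches nodes of equal stable color under color refinement.

Call a function of at most $m$ node variables *determined* if it takes equal values on equivalent tuples. We use three rules:

- Adjacency and colors are determined.
- Any function of determined functions of subtuples is determined.
- Summing out one variable of a determined function gives a determined function.

**Minimal witnesses.**

**Lemma A.1** ([13, 17, 19]). *Let $\Omega,\Omega'$ be finite sets with subsets $\Omega_i,\Omega'_i$ for $i\in I$. Let $J\subseteq I$ be inclusion-minimal with $|\bigcap_{i\in J}\Omega_i|\ne|\bigcap_{i\in J}\Omega'_i|$, where the empty intersections are $\Omega$ and $\Omega'$. Then $2^{|J|-1}\le\max(|\Omega|,|\Omega'|)$.*

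*Proof.* We may assume $J\neq\emptyset$. Let $c\neq0$ be the difference of the two sizes. For $J'\subseteq J$, count the elements that, among the subsets indexed by $J$, lie in exactly those indexed by $J'$. By inclusion–exclusion and minimality, the counts in $\Omega$ and $\Omega'$ differ by $(-1)^{|J\setminus J'|}c$. This is positive for $2^{|J|-1}$ choices of $J'$. ∎

**Parity graphs.** Let $B$ be a graph and $Z\subseteq V(B)$. The nodes of $X(B,Z)$ are the pairs $(a,\xi)$, where $a\in V(B)$ and $\xi$ assigns bits to the edges at $a$, with odd sum if and only if $a\in Z$. Nodes $(a,\xi)$ and $(b,\eta)$ are adjacent if $ab\in E(B)$ and $\xi_{ab}=\eta_{ab}$.

The nodes with first entry $a$ form the *fiber* over $a$. It has $2^{\deg a-1}$ nodes if $\deg a\ge1$. The *filled* version of $X(B,Z)$ also joins any two nodes lying over distinct non-adjacent nodes of $B$.

Let $a_0$ be a non-isolated node, $G=X(B,\emptyset)$ and $H=X(B,\{a_0\})$. The following facts are standard [22].

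**(X1)** In both versions, flipping the bits along a path from $a$ to $b$ is a fiber-preserving isomorphism $X(B,\{a\})\to X(B,\{b\})$. It fixes all fibers off the path pointwise. Moreover, $X(B,\{a\})$ coincides with $G$ outside the fiber over $a$.

**(X2)** In the filled version, $G$ contains a $|V(B)|$-clique and $H$ does not. In $G$ the zero vectors form one. A clique of this size in $H$ would take one node from each fiber. The sum of all its bits would be odd, yet would count each edge twice.

**(X3)** In the unfilled version, $\hom(B,G)>\hom(B,H)$. The lifts to $H$ of a homomorphism $B\to B$ are the solutions of a linear system over $\mathbb F_2$. Its lifts to $G$ solve the corresponding homogeneous system, so they are at least as many. The identity lifts to $G$, but not to $H$, by the parity argument in (X2).

Call $Q\subseteq V(B)$ *$m$-robust* if, for every set $Y$ of at most $m$ nodes, $B[Q\setminus Y]$ has a component $\beta(Y)$ containing more than half of $Q\setminus Y$. For example, every $(m+1)$-clique is $m$-robust.

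**Lemma A.2.** *Let $Q$ be $m$-robust, $a\in\beta(\emptyset)$, and $\varphi:X(B,\{a\})\to H$ a fiber-preserving isomorphism. Let $\bar x$ be a possibly empty tuple of nodes over $V(B)\setminus Q$. In both versions, $G$ and $H$ are $m$-WL-equivalent with $\bar x$ and $\varphi(\bar x)$ individualized.*

*Proof.* If $|Y|<m$, then $\beta(Y\cup\{b\})\subseteq\beta(Y)$ for every $b$. Indeed, the first set has at least half of the nodes of $Q\setminus Y$ and the second has more than half, so they meet.

Let $Y$ be the set of nodes of $B$ under the pebbles. Duplicator maintains a node $a\in\beta(Y)$ and a fiber-preserving isomorphism $\varphi:X(B,\{a\})\to H$ that maps $\bar x$ and the pebbled nodes to their partners. By (X1), such a position is a partial isomorphism from $G$ to $H$.

After a pebble is lifted, $|Y|<m$ and still $a\in\beta(Y)$. For each $b\in V(B)$, choose $a_b\in\beta(Y\cup\{b\})$ and a path from $a_b$ to $a$ in $\beta(Y)$. By (X1) we obtain an isomorphism $\varphi_b:X(B,\{a_b\})\to H$ that agrees with $\varphi$ over $Y$ and outside $Q$. Duplicator's bijection is $\varphi_b$ on the fiber over $b$, which is well defined because $a_b\ne b$. If Spoiler plays over $b$, Duplicator continues with $a_b$ and $\varphi_b$. ∎

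**Lemma A.3.** *Let $B$ be connected. Suppose that every set of at most $k$ nodes of $B$ is disjoint from some $(m+1)$-clique. Then $\mathcal S(k,m,h)$ does not distinguish $G$ and $H$, for any $h$ and in either version. In the unfilled version it suffices to assume this for connected sets.*

*Proof.* For each tuple $\bar u\in V(B)^k$ covered by the assumption, fix an $(m+1)$-clique $Q$ avoiding $\bar u$, a node $a\in Q$, and an isomorphism $\varphi:X(B,\{a\})\to H$ from (X1). Then $\varphi$ is a bijection between the connected tuples over $\bar u$ in $G$ and in $H$. Every connected tuple lies over such a $\bar u$, because in the unfilled version it projects to a connected set.

Apply Lemma A.2 to each matched pair of tuples. Color refinement determines the distances to the roots. So Duplicator's strategy restricts to the $h$-hop subgraphs and respects their colors. ∎

## B The Proof of Theorem 4.1

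Call a set $W$ of $2m$ nodes of a graph $F$ *detachable* if $F-W$ is nonempty and connected, and $F[W]$ is either a path or has only components with at most $m$ nodes.

**Lemma B.1.** *A connected graph $F$ with $\ell\ge3$ nodes and no detachable set satisfies*
$$e(F)\ \ge\ \frac{\ell^2}{256m^3}-\frac{\ell}{16m}.$$

*Proof.* Take a spanning tree $T$ with the maximum number $a$ of leaves. Suppose that $T$ contains a path $v_1,\dots,v_{4m}$ all of whose nodes have degree two in $T$. This path is induced in $F$: if $v_iv_j$ were an edge with $j\ge i+2$, exchanging $v_iv_{i+1}$ for $v_iv_j$ would create an additional leaf.

Deleting $D=\{v_{m+1},\dots,v_{3m}\}$ splits $T$ into two trees, each with more than $m$ nodes. If an edge of $F$ joins them, then $D$ is detachable. Otherwise, root $T$ in $D$ and delete $m$ nodes from each of the two trees, deepest first. These $2m$ nodes are detachable. Hence no such path exists.

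The tree has at most $2a-2$ nodes of degree other than two. The remaining nodes form at most $2a-3$ paths, each with fewer than $4m$ nodes. So $a\ge\ell/(8m)$.

Any $2m$ pairwise non-adjacent leaves would be detachable. Turán's theorem therefore gives $e(F)\ge a(a-2m)/(4m)$. This expression increases for $a\ge m$, which proves the claim when $\ell\ge8m^2$. For smaller $\ell$ the claimed bound is negative. ∎

**Part (a).** Suppose that the model does not distinguish $G$ and $H$, but $\hom(F,G)\ne\hom(F,H)$ for a connected $F$ with $\ell\le k+2m$ nodes. Apply Lemma A.1 with $\Omega,\Omega'$ the sets of homomorphisms from a spanning tree of $F$, and one subset for each remaining edge. Since $|\Omega|,|\Omega'|\le n^\ell$, we may replace $F$ by a connected spanning subgraph with
$$e(F)\le(\ell-1)+\ell\log n+1=\ell(\log n+1).$$

The model's bijection preserves equalities and adjacencies among the roots. If $\ell\le k$, the homomorphisms from $F$ are themselves root tuples, padded by repeating the last entry, so their numbers agree. Hence $\ell>k$.

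Suppose that $F$ has a detachable set $W$. The homomorphisms from $F-W$ are again padded root tuples $\bar x$. Every extension to $W$ stays within $2m\le h$ hops of $\bar x$, and adjacency to a root is recorded in the colors. So the extensions are the homomorphisms $F[W]\to G_{\bar x}$ with prescribed sets of allowed colors.

Their number is determined by $m$-WL. For a path, sum out one end at a time. For components with at most $m$ nodes, multiply their counts. Thus $\hom(F,G)=\hom(F,H)$, a contradiction.

So Lemma B.1 applies, and it gives $\log n>k/(256m^3)-2$. This contradicts the hypothesis.

**Part (b).** Let $B$ consist of two disjoint $(m+1)$-cliques joined by a path with $k+1$ nodes, whose ends lie in the cliques. It has $k+2m+1$ nodes. A connected set that meets both cliques contains the whole path, so every connected set of at most $k$ nodes misses one of them.

By Lemma A.3, the unfilled graphs $G,H$ are not distinguished. By (X3), they differ in the count of a connected pattern with at most $k+2m+1$ nodes. Their order is $2(k-1)+2\cdot2^m+2m\cdot2^{m-1}$, as claimed. ∎

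## C The Proof of Theorem 4.2

**Part (a).** Suppose that indistinguishable graphs $G,H$ with at most $n$ nodes have different numbers of $\ell$-cliques. Apply Lemma A.1 to the homomorphisms from a spanning star with center $z$. We obtain a graph $F$ with different homomorphism counts, in which $z$ is adjacent to all other nodes and $e(F-z)\le\ell\log n+1$.

Suppose that $F-z$ has an independent set $W$ of size $m+s$. The other $k$ nodes include $z$, so they induce a connected graph and can serve as roots. The number of extensions to $W$ is a product of numbers of common neighbors of roots. These are visible in the colors for any $h\ge1$, a contradiction.

Turán's theorem now gives $\ell\log n+1\ge\frac{\ell-1}{2}\cdot\frac{k-1}{m+s}$. Since $\ell\ge4$,
$$\log n\ \ge\ \frac{3(k-1)}{8(m+s)}-\frac14\ >\ \frac{k}{4(m+s)}-1.$$

**Part (b).** Split $\ell$ nodes as evenly as possible into $q=\lceil s/m\rceil$ cliques, and join consecutive cliques by one edge. Call this graph $B$. Deleting at most $k$ nodes leaves at least $m+s>qm$ nodes, so some clique keeps $m+1$ of them.

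Lemma A.3 and (X2) apply to the filled graphs. All degrees in $B$ are at most $\lceil\ell/q\rceil+1$. So each fiber has at most $2^{\lceil\ell/q\rceil}\le2^{1+m\ell/s}$ nodes. ∎

## D The Proof of Theorem 5.1

The lower bound follows from an explicit inequality.

**Proposition D.1.** *Let $\ell=m+s$ and $n=N(m,s)$. If integers $t\ge0$, $r$ and $w$ satisfy $2r\ge s+t$ and $4r\le w\le\ell/2$, then*
$$\log\frac{8n}{t+1}\ \ge\ (\ell-w-r)\Bigl(1-(4r/w)^{1/r}\Bigr).$$

*Proof.* Let $G,H$ be a pair of order $n$ as in the definition of $N(m,s)$. They are not isomorphic, so $n>m$. Padding with isolated nodes, some graph on $[\ell]$ has different homomorphism counts in $G$ and $H$. Note that $m-t\ge\ell-2r\ge2$. Put $\Delta=2n/(t+1)$, which is at least $1$.

**Step 1: reducing the degrees.** Say that a coloring has *valence* at most $D$ if every node has at most $D$ neighbors or at most $D$ non-neighbors in each class. This property passes to refinements.

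Suppose that a stable coloring of $G$ has valence at most $2D$. As long as some node $x$ has more than $D$ neighbors and more than $D$ non-neighbors in some class, individualize $x$ and refine. That class had more than $2D$ nodes, and one of its two parts has size in $(D,2D]$. So more than $D$ nodes enter classes of size at most $2D$ for the first time. This can happen fewer than $n/D$ times.

Run this for $D=2^i\Delta$, with $i$ decreasing to $0$. We reach valence at most $\Delta$ after individualizing fewer than $2n/\Delta=t+1$ nodes. Individualize an equivalent tuple in $H$, and give both graphs their stable colorings. The colored graphs are $(m-t)$-WL-equivalent, with the same class sizes and the same degrees between classes. From now on, $\equiv$ and "determined" refer to this game.

Define a symmetric relation $R$, possibly with loops. Between two classes of edge density at most $1/2$, it is adjacency. Between all other pairs of classes, it is non-adjacency. Then $R$ is determined, and every node has at most $\Delta$ $R$-neighbors in each class.

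Given the colors, the adjacency indicator equals $R$ or $1-R$. Expanding the products, some colored graph on $[\ell]$ has different numbers of color-preserving $R$-homomorphisms into $G$ and $H$.

**Step 2: a sparse rooted witness.** Split $[\ell]=S\cup W$ with $|W|=w$ and $|S|=u=\ell-w$. Since $u\le m-t$, there is a bijection between $S$-tuples that matches only equivalent tuples. So some pair $\bar x\equiv\bar y$ has different numbers of extensions to $W$.

Keeping the colors and this pair fixed, choose a graph $F$ on $[\ell]$ with as few edges as possible for which the numbers of extensions differ. It has no edges inside $S$.

The number of extensions is a product over the components of $F[W]$, and the factors of some component $K$ differ. Deleting all edges that avoid $K$ turns the other factors into class sizes, which are positive and agree. By minimality, every edge of $F$ meets $K$.

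Apply Lemma A.1 to the color-preserving $R$-homomorphisms from a spanning tree of $K$, with one subset for each remaining edge of $F$. There are at most $n\Delta^{|K|-1}$ such homomorphisms. Therefore
$$e(F)\ \le\ (w-1)\log(2\Delta)+\log(2n)\ \le\ w\log\frac{8n}{t+1},\tag{1}$$
where the last step uses $2n=\Delta(t+1)$ and $t+1\le w$.

**Step 3: the witness cannot be too sparse.** Suppose that
$$e(F)<w(u-r)\bigl(1-(4r/w)^{1/r}\bigr).\tag{2}$$
Choose an $r$-set $S_1\subseteq S$ uniformly at random. A node of $W$ with $\delta$ neighbors in $S$ has none in $S_1$ with probability at least $\max(0,1-\delta/(u-r))^r$. By convexity and (2), more than $4r$ nodes of $W$ have no neighbor in $S_1$ on average.

By convexity again, at least $\binom ur\binom{4r}r$ pairs of $r$-sets $W_1\subseteq W$, $S_1\subseteq S$ have no edge between them. Call one of these sets *poor* if fewer than $2r$ nodes on the opposite side have no neighbor in it. Since $w\le u$, at most $2\binom ur\binom{2r-1}r=\binom ur\binom{2r}r$ of the pairs contain a poor set.

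Take a pair with no poor set. There are then $r$-sets $W_2\subseteq W\setminus W_1$ and $S_2\subseteq S\setminus S_1$ such that $F$ has no edges from $W_1$ to $S_1\cup S_2$, and none from $W_2$ to $S_1$. We count the extensions in three stages:

1. Sum out $W_1$, using only the variables outside $S_1\cup S_2$.
2. Sum out $W_2$, using only the variables outside $W_1\cup S_1$.
3. Sum out the rest of $W$, using only the variables outside $W_1\cup W_2$.

Each stage uses at most $\ell-2r\le m-t$ variables. So the number of extensions is determined, which contradicts $\bar x\equiv\bar y$. Hence (2) is false, and (1) finishes the proof. ∎

**The lower bound.** Take $t=\lfloor s/\ln\rho\rfloor$, $r=\lceil(s+t)/2\rceil$ and $w=\lfloor m/\ln\rho\rfloor$. These are admissible for large $\rho$, and $t+1\ge m/(\rho\ln\rho)$. Proposition D.1 gives
$$\log(n/m)\ \ge\ (1-o(1))\,m\,(1-e^{-\mu})-O(\log\rho),\qquad \mu=\frac{(1-o(1))\ln\rho}{r}.$$
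Passing to subsequences, we may assume that $s$ is bounded or tends to infinity. In the first case, both $e^{-\mu}$ and $\rho^{-2/s}$ tend to $0$. In the second case, $\mu=(2-o(1))\ln\rho/s$, and concavity gives $1-e^{-\mu}\ge(1-o(1))(1-\rho^{-2/s})$.

The error $O(\log\rho)$ is negligible, because $m(1-\rho^{-2/s})\ge\frac12\min(m,2\rho\ln\rho)\ge\rho/2$.

**The upper bound.** Fix $0<\varepsilon<1/2$, and put $\ell=m+s$ and $s'=s-\lfloor\varepsilon s\rfloor$. Take a random graph on $\ell$ nodes with edge probability
$$p=1-\bigl(s'/(40\ell)\bigr)^{4/s'}.$$

Suppose that a set of $j\ge s'$ nodes induces no component with more than $j/2$ nodes. Repeatedly merging the two smallest parts, we can group the components into at most three parts of size at most $j/2$. At least $j^2/4$ pairs lie in different parts, and all of them are non-edges. So such a set exists with probability at most
$$\sum_{j\ge s'}\binom{\ell}{j}3^j(1-p)^{j^2/4}\ \le\ \sum_{j\ge1}(3e/40)^j\ <\ \frac13 .$$

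For large $\rho$ we have $p\ell\ge\rho/2$. By the Chernoff bound, the expected number of nodes of degree above $(1+\varepsilon)p\ell$ is at most $\ell e^{-\varepsilon^2p\ell/3}$, which is at most $\varepsilon s/2$ for large $\rho$. By Markov's inequality, some outcome has no set as above and at most $\lfloor\varepsilon s\rfloor$ nodes of such degree.

Delete all edges at these nodes to obtain $B$, and let $Q$ be the set of the other nodes. Removing at most $m$ nodes from $Q$ leaves at least $s'$, so $Q$ is $m$-robust. Choose $a_0\in\beta(\emptyset)$, which is not isolated since $|Q|\ge3$.

By Lemma A.2 and (X2), the filled graphs are $m$-WL-equivalent, and exactly one of them contains an $\ell$-clique. They have at most $\ell\,2^{(1+\varepsilon)p\ell}$ nodes. Concavity gives $p\le(1+O(\varepsilon)+o(1))(1-\rho^{-4/s})$. Letting $\varepsilon\to0$ proves the bound. ∎

**Proof of Corollary 5.2.** If $s=o(\log m)$, both sides of Theorem 5.1 are $(1\pm o(1))m$. If $s\ge c\log m$ along a subsequence, then $\rho^{-4/s}\ge2^{-4/c}$ there, and the upper bound is at most $(1-2^{-4/c}+o(1))m$. This proves (a).

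For (b), take $s=\lceil c\,m\ln d/d\rceil$ with $c>0$ fixed. Then $s\to\infty$, $s=o(m)$, $\ln\rho\sim\ln d$, and $\ln\rho/s\sim d/(cm)\to0$. The two sides of Theorem 5.1 are asymptotic to $2d/c$ and $4d/c$. So $N(m,s)>n$ for $c<2$, while for $c>4$ the clique example has fewer than $n$ nodes. ∎

## E The Proof of Theorem 5.3

Only the lower bound needs proof. Let $G,H$ be $m$-WL-equivalent graphs of order $n$ that differ in the count of a pattern with at most $m+1$ nodes.

If a graph on $m+1$ nodes has a non-edge, we can sum out one end of it using $m$ variables, so its homomorphism count is determined. Hence $\hom(K_{m+1},G)\ne\hom(K_{m+1},H)$. Let $\tau(\bar x)$ be the number of common neighbors of an $m$-tuple $\bar x$. Then the sum of $\tau$ over all ordered $m$-cliques differs between $G$ and $H$.

**Step 1: the large eigenvalues.** Let $M(u,v)$ be $1$ if $u$ and $v$ are adjacent and $-1$ otherwise, including on the diagonal. Since $m\ge3$, the entries of all powers of $M$ are determined. In particular, $M$ has the same spectrum for both graphs.

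Define $\lambda>0$ by $\lambda^2=2^{3m-3}/n$. Let $P$ be the spectral projection onto the eigenvalues of absolute value at least $\lambda$. It is the same polynomial in $M$ for both graphs. The squared eigenvalues sum to $n^2$, so the rank $r$ of $P$ satisfies
$$r\le n^2/\lambda^2=n^3/2^{3m-3}.$$
It therefore suffices to prove $r\ge m/2$. Suppose instead that $m\ge2r+1$.

Let $b_v$ be the column of $PM$ indexed by $v$. These vectors lie in a space of dimension $r$, and $\langle b_u,b_v\rangle=(PM^2)(u,v)$ is determined. So the vectors of equivalent tuples satisfy the same linear relations.

**Step 2: a node that is spanned twice.** Scan the positions of an $m$-tuple $\bar x$ in order, starting with $I_1=I_2=\emptyset$. At position $i$, proceed as follows:

- If $b_{x_i}$ is outside the span of the vectors indexed by $I_1$, add $i$ to $I_1$.
- Otherwise, if it is outside the span of those indexed by $I_2$, add $i$ to $I_2$.
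- Otherwise, stop.

The scan stops within $2r+1\le m$ positions. So there is a position $a$ such that the sum of $\tau$ over the ordered cliques that stop at $a$ differs between $G$ and $H$.

Write such a tuple as $(\bar z,x)$, where $x$ is the entry at position $a$ and $\bar z$ lists the other $m-1$ entries. Let $X$ be the set of nodes $x$ for which the scan stops at $a$. Matching $(m-1)$-tuples by a bijection, we find $\bar z\equiv\bar z'$ for which the sums of $\tau(\bar z,x)$ over the common neighbors $x\in X$ of $\bar z$ differ. Fix this pair. The scan has not stopped before $a$, the sets $I_1,I_2$ are the same for $\bar z$ and $\bar z'$, and
$$X=\{x:\ b_x\in\operatorname{span}(b_{z_i}:i\in I_1)\cap\operatorname{span}(b_{z_i}:i\in I_2)\}.$$

Membership in $X$ can be tested without any one chosen entry $z_j$. Indeed, take $I\in\{I_1,I_2\}$ with $j\notin I$. The intersection above equals $\{\sum_{i\in I}c_ib_{z_i}:c\in\mathcal C\}$ for a coefficient space $\mathcal C$ that is the same for $\bar z$ and $\bar z'$. For this fixed $\mathcal C$, membership is a determined function of $x$ and $(z_i)_{i\in I}$.

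**Step 3: many nodes have a wrong count.** For $J\subseteq[m-1]$, let $E(J)$ be the number of edges $(x,y)$ such that $x\in X$, $x$ is adjacent to $z_j$ for all $j\in J$, and $y$ is adjacent to all of $\bar z$. By the choice of $\bar z$, the value $E([m-1])$ differs between the two graphs.

If some $j$ is missing from $J$, we can sum out $x$ without using $z_j$, and then sum out $y$. Each stage uses at most $m$ variables, so $E(J)$ agrees.

By inclusion–exclusion, for each of the $2^{m-1}$ adjacency patterns to $\bar z$, the sum of $\tau(\bar z,x)$ over the nodes $x\in X$ with that pattern differs between the graphs. Let $f$ be a bijection with $\bar zx\equiv\bar z'f(x)$ for all $x$. It preserves the patterns and membership in $X$. So at least $2^{m-1}$ nodes $x\in X$ satisfy $\tau(\bar z,x)\ne\tau(\bar z',f(x))$.

**Step 4: the small eigenvalues cannot account for this.** Put $\phi(y)=\prod_jM(z_j,y)$, so that $\|\phi\|=\sqrt n$. Use primes for the corresponding objects in $H$. Writing each entry of $M$ as twice an adjacency indicator minus one, we get
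$$(M\phi)(x)=2^m\tau(\bar z,x)+g(\bar z,x).$$
Here $g$ is a linear combination of numbers of common neighbors of proper subtuples, so it is determined. For the nodes found in Step 3, it follows that
$$|(M\phi)(x)-(M'\phi')(f(x))|\ge2^m.$$

For $x\in X$, write $b_x=\sum_{i\in I_1}c_ib_{z_i}$. The same coefficients work for $f(x)$. We have
$$(PM\phi)(x)=\sum_{i\in I_1}c_i\sum_y(PM)(z_i,y)\,\phi(y).$$
Each inner sum uses only the $m$ variables $\bar z,y$, so it is determined. Hence $(PM\phi)(x)=(P'M'\phi')(f(x))$.

The whole difference therefore comes from the vectors $M\phi-PM\phi$ and $M'\phi'-P'M'\phi'$. Each has norm less than $\lambda\sqrt n$. Summing the squared differences over the nodes of Step 3 gives
$$2^{m-1}\cdot4^m\ <\ 4\lambda^2n\ =\ 2^{3m-1},$$
a contradiction. Thus $r\ge m/2$, and $n^3\ge(m/2)\,2^{3m-3}$. ∎

## F Limitations

Theorem 5.1 leaves a factor $2$ in the exponent, and Theorem 5.3 leaves a factor of order $m^{2/3}$. In particular, we do not decide whether the example of [24] has exactly the minimum size. The constant $256m^3$ in Theorem 4.1 is not optimized, and part (a) is informative only when $k$ is much larger than $m$.

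The counterexamples in Section 4 assume that all root tuples are pooled in one step. They do not cover models that pool over one root at a time or exchange information between subgraphs. Finally, as in [24], counting means that the representation determines the count. We make no claim about learning it.
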